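# NONPARAMETRIC ESTIMATION FOR STOCHASTIC DIFFERENTIAL EQUATIONS WITH RANDOM EFFECTS UNDER INFORMATIVE DROPOUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ independent subjects follows a stochastic differential equation with a random effect in the drift and is observed continuously until it drops out. The dropout time is any positive stopping time, which may depend on the random effect, on the past trajectory and on hidden variables. For one random effect entering the drift linearly, we prove that its distribution and the dropout mechanism are both identifiable, even if the volatility is an unknown positive continuous process. For analytic drifts and unit diffusion matrix, in any dimension, we determine exactly which distributions can be confounded by dropout. We then find the minimax $L^2$-risk, with its constant, for the density of one bounded linear effect with regularity $\beta>1/2$. If the probability of leaving before time $t$ is bounded by a power of $t$, this risk has order $(\log\log N)^{-2\beta}$, whatever the power. For a scale of rarer early dropouts, it is an explicit power of $\log N$.

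**Keywords and phrases:** Diffusion process, identifiability, informative dropout, minimax risk, random effects.

**AMS Classification.** 62G07, 62M05, 62N01.

## 1. Introduction

A longitudinal study seeks to describe how individual dynamics vary across a population. Comte, Genon-Catalot and Samson (2013) began the nonparametric study of this question for stochastic differential equations (SDEs). Their two models are special cases of

$$dX(t)=\big(b_0(X(t))+\phi\, b(X(t))\big)dt+\sigma_t\,dW(t),\qquad X(0)=x_0, \tag{1}$$

with $\sigma_t=\sigma(X(t))$. The random effect $\phi$ is multiplicative when $b_0=0$ and additive when $b=1$. They estimate its density $f$ from $N$ independent paths on $[0,T]$. For further developments, see Dion (2016), Dion and Genon-Catalot (2016) and the review of Delattre (2020).

In these works, every subject is followed up to time $T$. Real patients die or withdraw, often because of the very effect under study. The usual remedy is a model for the dropout mechanism (Wu and Carroll, 1988, Diggle and Kenward, 1994), which in general cannot be validated from the data (Molenberghs *et al.*, 2008). Closer to our point of view, Diggle *et al.* (2007) use a martingale structure to estimate mean responses without such a model. Aue *et al.* (2026) obtain nearly minimax rates for the coefficients of a Gauss–Markov process under outcome-dependent dropout. We know of no earlier result on the distribution of the random effect of an SDE when this distribution and the dropout mechanism are both unspecified.

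This is the problem treated here. On a filtered space satisfying the usual conditions, $W$ is an $(\mathcal F_t)$-Brownian motion and $\phi$ is $\mathcal F_0$-measurable. A *dropout time* is any $(\mathcal F_t)$-stopping time $\tau$ with values in $(0,\infty]$. The filtration is arbitrary, so we only require that dropout does not anticipate the noise. For a fixed $T>0$, the data are $N$ independent copies of

$$O=\big(\tau\wedge T,\ X(\cdot\wedge\tau\wedge T)\big).$$

There may be no time interval on which all subjects are observed.

In Section 2, we show that the law of $O$ determines the joint law of $(\phi,O)$ in model (1) (Theorem 1).

Section 3 deals with estimation, for Lipschitz coefficients that are nondegenerate at $x_0$. Let $f$ belong to a Sobolev-type ball on $[-1,1]$ with radius $R$ and regularity $\beta>1/2$, and let $\mathbb P(\tau\le t)\le\Lambda\exp(-\alpha\log^\gamma(1/t))$. We prove that the minimax risk is equivalent to $R^2k_N^{-2\beta}$ (Theorem 2), where

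$$k_N=\log_2\log N\ \text{ if }\gamma=1,\qquad k_N=(2\alpha)^{1/\gamma}(\log N)^{1-1/\gamma}\ \text{ if }\gamma>1. \tag{2}$$

For comparison, Gaussian deconvolution of a compactly supported density corresponds to $k_N$ of order $\log N/\log\log N$ (Meister, 2007).

Section 4 gives a necessary and sufficient condition for identifiability when the drift is analytic in the state and depends arbitrarily on the random effects (Theorem 3). Section 5 contains concluding remarks and Section 6 the proofs.

Several ingredients are classical. In the filtering equations, each conditional moment drives the martingale part of the preceding one (Liptser and Shiryaev, 2001). Dropout only adds terms of finite variation, and we separate the two parts repeatedly, as in the probabilistic proof of Hörmander's theorem (Norris, 1986). Estimating a mixing distribution through its moments is also standard (see *e.g.* Wu and Yang, 2020). Our lower bound conceals a drift by feedback, an idea used for a different problem by Rásonyi *et al.* (2009).

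## 2. Linear random effect in the drift: identifiability

We consider (1) under the following assumption.

**(H1)** The functions $b_0,b$ are known and continuous, and $b\neq0$ almost everywhere. The process $(\sigma_t)$ is adapted, continuous and positive.

The law of $(\sigma_t)$ is unknown and may depend on $\phi$. No moment of $\phi$ or $\sigma_t$ is required.

**Theorem 1.** *Consider two models (1) satisfying* (H1) *with the same $b_0,b,x_0$, each with its own random effect, volatility and dropout time. If $O$ has the same law in both models, then so does $(\phi,O)$.*

Hence the population distribution is identifiable, and so is the dependence of dropout on $\phi$ and on the observed path before $T$. This does not contradict Molenberghs *et al.* (2008), because (1) restricts the law of the complete data.

The quadratic variation of $X$ reveals $\sigma_t$ on $[0,\tau\wedge T]$. On this interval we can therefore compute

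$$U(t)=\int_0^t\frac{b(X(s))}{\sigma_s^2}\big(dX(s)-b_0(X(s))ds\big),\qquad V(t)=\int_0^t\frac{b^2(X(s))}{\sigma_s^2}ds .$$

Here and below, stochastic integrals of càdlàg adapted processes are defined pathwise (Karandikar, 1995), so they are functions of the data alone. Set $\rho=V(\tau\wedge T)$ and $Z=U\circ V^{-1}$ on $[0,\rho]$. We check in Section 6.1 that $Z$ extends to $[0,\infty)$ as

$$Z(v)=\phi v+B(v), \tag{3}$$

where $B$ is a Brownian motion and $\rho$ is a positive stopping time of the same filtration.

## 3. Linear random effect in the drift: estimation

In this section $|\phi|\le1$, and $m_k=\mathbb E\phi^k$. Any known compact support reduces to this case by an affine change of $\phi$.

### 3.1. Estimators of the moments

A natural idea is to deconvolve at a very short horizon $\delta$, when few subjects have left. Let $H_k(x,\delta)=\mathbb E(x+\sqrt{-\delta}\,\mathcal N)^k$ be the Hermite polynomials, with $\mathcal N$ standard Gaussian. For the moment $m_k$, this idea leads to the statistic

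$$\xi^{(1)}_{k,\delta}=\delta^{-k}H_k(Z(\delta),\delta)\mathbf 1_{\rho>\delta}.$$

It works if early dropout is rare enough, but it can fail even for a bounded hazard. For instance, if $\phi=0$ and $\rho$ has hazard $\mathbf 1_{|B(v)|>\sqrt v}$, then $\mathbb E\xi^{(1)}_{2,\delta}\to-(2\pi e)^{-1/2}$ as $\delta\to0$.

We therefore introduce a second statistic. Fix $k\ge1$ and $0<\delta\le1/k$, and put $v_i=(k-i)\delta$. Start from $h_k=0$, $a_k(0)=1$, and $a_i(0)=0$ for $i<k$. For $i=k,k-1,\dots,1$ in turn, define $a_i$ and $h_{i-1}$ by

$$da_i=h_i\,dZ-h_{i-1}\,dv,\qquad
h_{i-1}(v)=\begin{cases}4^k\,(1+h_i^2(v))\,\dfrac{a_i(v)}{1-a_i^2(v)},& v<v_i,\\[2mm] a_i(v_i)/\delta,& v_i\le v<v_{i-1},\\ 0,& v\ge v_{i-1}.\end{cases} \tag{4}$$

Finally, set

$$a_0(v)=\int_0^vh_0\,dZ,\qquad \xi^{(2)}_{k,\delta}=a_0(\rho\wedge k\delta).$$

The polynomial $\sum_ia_i(v)\phi^i$ is a martingale which starts at $\phi^k$ and ends as the observable quantity $a_0(k\delta)$. The feedback in (4) keeps its unobservable part bounded, so an interruption causes only a bounded error.

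**Proposition 1.** *Assume* (H1) *and $|\phi|\le1$. System (4) has a unique solution, and $|a_i|\le1$ for $i\ge1$. For every dropout time,*

$$\big|\mathbb E\xi^{(2)}_{k,\delta}-m_k\big|\le k\,\mathbb P(\rho<k\delta),\qquad \mathbb E\big(\xi^{(2)}_{k,\delta}\big)^2\le\delta\Big(\frac{9\cdot4^k}{\delta}\Big)^{2^k}.$$

### 3.2. Minimax risk for the density

We now fix the coefficients of the model.

**(H2)** Assumption (H1) holds with $\sigma_t=\sigma(X(t))$. The functions $b_0,b,\sigma$ are Lipschitz, $\sigma>0$ and $b(x_0)\ne0$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and scalar product of $L^2([-1,1])$, and let $(\ell_i)_{i\ge0}$ be the orthonormal Legendre polynomials. Denote by $\mathcal S(\beta,R)$ the set of densities on $[-1,1]$ such that

$$\sum_{i\ge1}i^{2\beta}\langle f,\ell_i\rangle^2\le R^2 .$$

For $\Lambda,\alpha>0$ and $\gamma\ge1$, we write $\tau\in\mathcal D(\Lambda,\alpha,\gamma)$ if

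$$\mathbb P(\tau\le t)\le G(t):=\Lambda\exp\big(-\alpha\log^\gamma(1/t)\big),\qquad0<t\le1 .$$

Only the marginal law of $\tau$ is constrained. For $\gamma=1$ we have $G(t)=\Lambda t^\alpha$, and every dropout time with hazard at most $\Lambda$ belongs to $\mathcal D(\Lambda,1,1)$.

Write $\ell_i(x)=\sum_{n\le i}c_{i,n}x^n$. For $r=1,2$, let $\hat m_n^{(r)}$ be the average of $\xi^{(r)}_{n,\delta}$ over the $N$ subjects, with $\hat m^{(r)}_0=1$. Our estimators are

$$\hat f^{(r)}_{k,\delta}=\sum_{i=0}^k\Big(\sum_{n=0}^ic_{i,n}\hat m^{(r)}_n\Big)\ell_i .$$

**Theorem 2.** *Assume* (H2). *Let $T,R,\Lambda,\alpha>0$, $\gamma\ge1$ and $\beta>1/2$. With $k_N$ given by (2), as $N\to\infty$,*

$$\inf_{\hat f}\ \sup_{f\in\mathcal S(\beta,R),\ \tau\in\mathcal D(\Lambda,\alpha,\gamma)}\mathbb E\|\hat f-f\|^2=(1+o(1))\,R^2k_N^{-2\beta}.$$

*For $\gamma=1$, this risk is attained by $\hat f^{(2)}_{k,\delta}$, where $k$ is the largest integer with $k^32^k\le\log N$ and $\delta=e^{-k^2}$.*

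For $\gamma=1$, the estimator thus reaches the exact constant without knowledge of $\beta,R,\Lambda,\alpha$. The proof also shows that the lower bound persists if the total probability of dropout is restricted to any fixed positive level and the remaining subjects are observed forever.

The same tools give the rates for individual moments.

**Proposition 2.** *Assume* (H2), *and fix $k\ge1$, $\Lambda>0$ and $0<\alpha\le1$. Over all laws of $\phi$ on $[-1,1]$ and all $\tau\in\mathcal D(\Lambda,\alpha,1)$, the minimax mean squared error for $m_k$ has exact order $N^{-2\alpha/(2\alpha+2^k-1)}$.*

### 3.3. Miscellaneous remarks

**Remark 1.** The bias bound in Proposition 1 can be estimated. Let $\hat p$ be the proportion of subjects with $\rho<k\delta$, and let $0<u<1$. By the Hoeffding and Chebyshev inequalities, with probability at least $1-u$,

$$|\hat m_k^{(2)}-m_k|\le k\Big(\hat p+\sqrt{\frac{\log(2/u)}{2N}}\Big)+\sqrt{\frac{2\delta}{uN}}\Big(\frac{9\cdot4^k}\delta\Big)^{2^{k-1}}.$$

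This confidence interval is valid for every $N$ and every dropout time.

**Remark 2.** For $\gamma=1$, our upper bounds only use (H1), $|\phi|\le1$ and $\mathbb P(\rho\le v)=O(v^\alpha)$. Consider the additive model without dropout and with $\sup_t\mathbb E\sigma_t^2\le\bar\sigma^2$, as suggested in Remark 1 of Comte *et al.* (2013). The exponential weights of their stochastic deconvolution need not be integrable in this case. However, $\rho\ge T^2/\int_0^T\sigma_t^2dt$ gives $\mathbb P(\rho\le v)\le\bar\sigma^2v/T$. Our upper bounds therefore apply for fixed $T$, with $\alpha=1$.

## 4. General drift

Now let $\phi$ take values in a measurable space $\Theta$, with law $\mu$. Consider the equation in $\mathbb R^d$

$$dX(t)=b(X(t),\phi)dt+dW(t),\qquad X(0)=0. \tag{5}$$

For $d=1$, a known, smooth and positive diffusion coefficient is reduced to $1$ by the Lamperti transformation. Let $\mathbb B$ be the open unit ball.

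**(H3)** The function $b$ is known, measurable, and Lipschitz in $x$ uniformly in $\varphi$. The functions $b(\cdot,\varphi)$ have uniformly bounded holomorphic extensions to a fixed complex neighbourhood of $\overline{\mathbb B}$.

For a polygonal path $\pi$ in $\mathbb B$ starting at $0$, define

$$\Phi_\mu(\pi)=\int_\Theta\exp\Big(\int_\pi b(x,\varphi)\cdot dx\Big)\mu(d\varphi).$$

**Theorem 3.** *Assume* (H3), *and let $\mu,\mu'$ be two laws on $\Theta$. The following are equivalent.*

*(i) There are dropout times, one for each law, for which $O$ has the same distribution in both models.*

*(ii) $\Phi_\mu=\Phi_{\mu'}$.*

Thus $\Phi_\mu$ is exactly the information on $\mu$ which survives an unknown dropout mechanism. In both examples below, $\Theta$ is bounded.

**Example 1.** Take the Ornstein–Uhlenbeck process with two random effects, $b(x,\varphi)=\varphi_1-\varphi_2x$. If $\pi$ ends at $x$, then $\Phi_\mu(\pi)=\mathbb E\exp(\phi_1x-\phi_2x^2/2)$. Let $B'$ be an independent Brownian motion and $S=u\wedge\inf\{t:|B'(t)|=u\}$, with $u>0$ small. By optional stopping, $(\phi_1+B'(S),\phi_2+S)$ has the same transform as $(\phi_1,\phi_2)$. So every law with compact support in the interior of $\Theta$ can be confounded with another one, and even $\mathbb E\phi_2$ is not identifiable. The same cancellation occurs for location-scale Gaussian mixtures (Nguyen and Nguyen, 2026).

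**Example 2.** In the plane, take $b(x,\varphi)=(\varphi_1-\varphi_3x_2,\ \varphi_2+\varphi_3x_1)$. Along the path $0\to y\to x$, the line integral equals $\varphi_1x_1+\varphi_2x_2+\varphi_3(y_1x_2-y_2x_1)$. Hence $\Phi_\mu$ gives the Laplace transform of $\mu$ on an open subset of $\mathbb R^3$. The joint law of the three effects is identifiable under arbitrary dropout.

## 5. Concluding remarks

For one linear random effect, informative dropout leaves the population distribution identifiable. Its statistical cost is governed by the marginal law of the dropout time near zero. With several random effects, identifiability can fail, and Theorem 3 says exactly when for analytic drifts.

Our results rely on continuous observation, and Theorem 2 describes a fundamental limit more than a method for moderate $N$. The least favourable mechanisms remove subjects at path-dependent instants. We do not claim the same minimax risk on the smaller class of bounded hazards.

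## 6. Proofs

We write $Y^t=Y(\cdot\wedge t)$ for a stopped process. The positive constants $c,C$ may change from line to line and never depend on $N$.

### 6.1. Proof of (3) and of Theorem 1

Put $g_t=b(X(t))/\sigma_t$ for $t\le\tau\wedge T$ and $g_t=1$ afterwards. Extend $V$ and $U$ by $V(t)=\int_0^tg_s^2ds$ and $U(t)=\phi V(t)+\int_0^tg_s\,dW(s)$. By the occupation times formula and (H1), $V$ is strictly increasing, and it tends to infinity. The Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999) gives (3) in the filtration $\mathcal G_v=\mathcal F_{V^{-1}(v)}$. Since $\{\rho\le v\}=\{\tau\wedge T\le V^{-1}(v)\}$, the variable $\rho\in(0,\infty)$ is a $(\mathcal G_v)$-stopping time.

Let $Y=(Z,\ X^{\tau\wedge T}\circ V^{-1},\ V^{-1})$. This process is continuous and $(\mathcal G_v)$-adapted. Each of $O$ and $(\rho,Y^\rho)$ is a fixed measurable function of the other.

Call $t>0$ *regular* if the distribution function of $\rho$ has a finite derivative at $t$. Almost every $t$ is regular. At such a point, the Hölder inequality shows that, as $\delta\to0$,

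$$(\mathbb E|\Xi_\delta|^3)^{1/3}=O(\delta^{1/2})\quad\Longrightarrow\quad\delta^{-1}\,\mathbb E\big(|\Xi_\delta|\mathbf 1_{t<\rho\le t+\delta}\big)=O(\delta^{1/6}). \tag{6}$$

We prove the following statement by induction on $k$.

$(P_k)$: For all $t>0$ and all measurable $F$, the variable $F(Y^t)\phi^k\mathbf 1_{\rho>t}$ has the same expectation in both models whenever it is integrable in both.

The case $k=0$ is the assumption. Suppose that $(P_k)$ holds. Let $t$ be regular, and let $F=F(Y^t)$ be bounded and vanish on $\{|Z(t)|>M\}$. On $\{F\ne0\}$,

$$|\phi|\le(M+|B(t)|)/t . \tag{7}$$

Hence $\Xi_\delta=F\phi^k(Z(t+\delta)-Z(t))$ satisfies the hypothesis of (6). The increment of $B$ is independent of $\mathcal G_t$, so

$$\delta^{-1}\mathbb E(\Xi_\delta\mathbf 1_{\rho>t+\delta})=\delta^{-1}\mathbb E(\Xi_\delta\mathbf 1_{\rho>t})+o(1)=\mathbb E(F\phi^{k+1}\mathbf 1_{\rho>t})+o(1).$$

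The left side is the same in both models, by $(P_k)$ at time $t+\delta$. This proves the equality in $(P_{k+1})$ for these $t$ and $F$. Truncation and dominated convergence remove the restrictions on $F$. For an arbitrary $t$, view $F(Y^t)$ as a function of $Y^{t_n}$, with regular $t_n\downarrow t$, and let $n\to\infty$. This completes the induction.

Now let $F\ge0$ be bounded and vanish on $\{|Z(t)|>M\}$. In the two models, the measures $\mathbb E(F\mathbf 1_{\rho>t}\mathbf 1_{\phi\in\cdot})$ have the same moments. They have Gaussian tails by (7), so they coincide. Letting $M\to\infty$, the two models agree on all events

$$\{\rho>t,\ (\phi,Y^t)\in\Gamma\},\qquad t>0,\ \Gamma\text{ measurable}.$$

These events form a $\pi$-system. It generates $\sigma(\phi,\rho,Y^\rho)$ because $\rho>0$ and $Y$ is continuous. □

### 6.2. Proof of Proposition 1

Put $\kappa=4^k$.

**Lemma 1.** *Let $h$ be càdlàg and adapted, and let $\bar h=1+h^2$ satisfy $\mathbb E\int_0^s\bar h<\infty$. With $w=(1-a^2)^{-1}$, the equation $da=h\,dZ-\kappa\bar haw\,dv$, $a(0)=0$, has a unique solution on $[0,s]$ with values in $(-1,1)$. For $3\le q\le\kappa$,*

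$$\mathbb E\int_0^s\bar h\,w^q\,dv\le4^q\,\mathbb E\int_0^s\bar h\,dv .$$

*Proof.* The process $a-\int h\,dZ$ solves, path by path, an ordinary differential equation with locally Lipschitz right side. So there is a unique adapted solution until $w$ explodes.

Let $n=q-2$. We use $|\phi h|\le\bar h/2$, $h^2\le\bar h$, $\kappa-n-1\ge1$ and $a^2w=w-1$. By the Itô formula, the drift of $w^n$ is at most

$$n\bar hw^{n+1}\big(2-2(\kappa-n-1)a^2w\big)\le n\bar hw^{n+1}(4-2w)\le n\bar h\,(4^q-w^q).$$

For the last step, distinguish $w\ge4$ and $w<4$. If $S_M$ is the hitting time of $M$ by $w$, we obtain

$$\mathbb Ew^n(s\wedge S_M)+n\,\mathbb E\int_0^{s\wedge S_M}\bar hw^q\le1+n4^q\,\mathbb E\int_0^s\bar h .$$

Thus $\mathbb P(S_M\le s)\to0$ as $M\to\infty$, and there is no explosion. The bound follows because $w\ge1$. □

For a process $h$, write $|h|_p=\big((k\delta)^{-1}\mathbb E\int_0^{k\delta}|h|^p\big)^{1/p}$. These norms increase with $p$. Set $p_i=2\cdot4^i$ and $n_i=\max(|h_i|_{p_i},1/\delta)$, so that $n_i\ge1$.

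We argue by downward induction. We have $a_k(v)=(1-v/\delta)_+$ and $n_{k-1}=1/\delta$. Let $1\le i<k$ and suppose $n_i<\infty$. Lemma 1 defines $a_i$ on $[0,v_i]$. After $v_i$, the process $h_i$ vanishes, so $a_i$ moves linearly to $0$ on $[v_i,v_{i-1}]$ and stays there.

Take $p=p_{i-1}$, so that $4\le2p\le\kappa$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\mathbb E\int_0^{v_i}\bar h_i^pw^p\le\Big(\mathbb E\int_0^{v_i}\bar h_i^{2p-1}\Big)^{1/2}\Big(4^{2p}\,\mathbb E\int_0^{v_i}\bar h_i\Big)^{1/2}\le k\delta\,4^p\,|\bar h_i|_{2p}^p .$$

Therefore

$$n_{i-1}\le4\kappa(1+n_i^2)+1/\delta\le Kn_i^2,\qquad K=9\kappa .$$

By iteration, $Kn_0\le(K/\delta)^{2^{k-1}}$. Since $|\phi|\le1$ and $k\delta\le1$,

$$\mathbb E\big(\xi^{(2)}_{k,\delta}\big)^2\le4\,\mathbb E\int_0^{k\delta}h_0^2\le4k\delta\,n_0^2\le\delta(K/\delta)^{2^k}.$$

By (3) and (4),

$$d\Big(\sum_{i=0}^ka_i\phi^i\Big)=\sum_{i=0}^{k-1}h_i\phi^i\,(dZ-\phi\,dv)=\sum_{i=0}^{k-1}h_i\phi^i\,dB .$$

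So $\sum_ia_i\phi^i$ is a square integrable martingale starting at $\phi^k$. We stop it at $\rho\wedge k\delta$ and use $a_i(k\delta)=0$ for $i\ge1$. This gives

$$m_k-\mathbb E\xi^{(2)}_{k,\delta}=\mathbb E\Big(\mathbf 1_{\rho<k\delta}\sum_{i=1}^ka_i(\rho)\phi^i\Big),$$

and the sum is bounded by $k$ in absolute value. □

### 6.3. Proof of Theorem 2: upper bound

Choose a bounded open interval $I\ni x_0$ on which $c_0\le|b/\sigma|\le c_1$, with $c_0>0$. Let $S_I$ be the exit time of $X$ from $I$. The coefficients are bounded on $I$, so the exponential martingale inequality gives

$$\mathbb P(S_I\le t\mid\phi)\le Ce^{-c/t},\qquad\text{uniformly in }|\phi|\le1. \tag{8}$$

For small $v$, uniformly over the class, we deduce

$$\mathbb P(\rho\le v)\le\mathbb P(\tau\wedge S_I\le v/c_0^2)\le C\,G(v/c_0^2). \tag{9}$$

The three-term recurrence of the Legendre polynomials yields $\sum_n|c_{i,n}|\le3^i\sqrt{i+1/2}\le6^i$. Hence, for $f\in\mathcal S(\beta,R)$,

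$$\mathbb E\|\hat f^{(r)}_{k,\delta}-f\|^2\le R^2k^{-2\beta}+k\,36^k\max_{n\le k}\mathbb E(\hat m^{(r)}_n-m_n)^2. \tag{10}$$

*Case $\gamma=1$.* Take $r=2$ and $k,\delta$ as in the theorem, so that $k\sim\log_2\log N$. By Proposition 1 and (9), the squared biases are at most $Ck^2(ke^{-k^2})^{2\alpha}$. The variances are at most $N^{-1}\exp(Ck^22^k)\le N^{-1+C/k}$. The last term of (10) is thus $o(k^{-2\beta})$.

*Case $\gamma>1$.* Fix $u\in(0,1)$. Take $r=1$, $k=\lfloor(1-u)k_N\rfloor$ and

$$\log(1/\delta)=\frac{\log N}{k_N}=\Big(\frac{\log N}{2\alpha}\Big)^{1/\gamma}.$$

By (9), $\mathbb P(\rho\le\delta)\le N^{-1/2+o(1)}$. The complex variable $B(\delta)+\sqrt{-\delta}\,\mathcal N$ is rotation invariant, so $\delta^{-n}H_n(Z(\delta),\delta)$ has expectation $m_n$. For $n\le k$ and $p=2/u$, its $L^p$-norm is at most

$$\delta^{-n}\big(\delta+2\sqrt{\delta pn}\big)^n\le(9pk/\delta)^{k/2}=N^{(1-u)/2+o(1)} .$$

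By the Hölder inequality, the bias of $\hat m_n^{(1)}$ is at most

$$N^{(1-u)/2+o(1)}\,\mathbb P(\rho\le\delta)^{1-u/2}\le N^{-u/4+o(1)}.$$

Its variance is at most $N^{-u+o(1)}$. As $k36^k=N^{o(1)}$, the last term of (10) is negligible. We conclude by letting $u\to0$. □

### 6.4. Construction of least favourable dropout times

Assume (H2). Let $P_\varphi$ be the law of $X$ given $\phi=\varphi$, and put $Q=P_0$. Under $Q$, the process $U$ is a continuous local martingale with bracket $V$. Set

$$L_t(\varphi)=\exp\big(\varphi U(t)-\varphi^2V(t)/2\big).$$

Let $s>0$. Let $\zeta_0\le s\wedge S_I$ be a positive stopping time of $X$ such that $|U|\le1$ and $V\le1$ on $[0,\zeta_0]$. By the Girsanov theorem, $L_\theta(\varphi)$ is the density of $P_\varphi$ with respect to $Q$ up to any stopping time $\theta\le\zeta_0$. Moreover, $1/5\le L_\theta\le3$ on $[-1,1]$.

Let $\Pi_n$ be the orthogonal projection on polynomials of degree at most $n$. We write $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

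**Lemma 2.** *Let $J\ge1$. Let $\eta_0$ be a continuous function with $\Pi_{J-1}\eta_0=0$ and $\|\eta_0\|_\infty\le\varepsilon\le1/30$. Let $0<e_1\le\dots\le e_J$ be continuous nondecreasing functions on $[0,s]$ such that*

$$\|\Pi_J(L_t\eta_0)\|\le e_J(t)\ \text{ for }t\le\zeta_0,\qquad 5J^2e_{J-1}(s)\le\varepsilon\ \text{ if }J\ge2 .$$

*Then the densities $f^\pm=(1\pm\eta_0)/2$ admit dropout times for which the laws $P^\pm$ of $(\tau,X^\tau)$ satisfy $P^\pm(\tau<\infty)\le16\varepsilon$ and*

$$P^\pm(\tau\le t)\le CJ^2\sum_{i=1}^{J-1}\int_0^{t\wedge s}\frac{e_{i+1}^2(u)}{e_i(u)}du+C\varepsilon\,Q(\zeta_0\le t), \tag{11}$$

$$\mathcal H^2(P^+,P^-)\le C\int_0^se_1^2(u)du . \tag{12}$$

*The constant $C$ depends only on $c_1$. The first term of (11) can be omitted if, almost surely, $\|\Pi_J(L_u\eta_0)\|<e_1(u)$ for all $u\le t\wedge\zeta_0$.*

*Proof.* **Step 1: corrections.** We construct $\eta_t=\eta_0+p_t$, where $p_t$ is a polynomial of degree less than $J$, piecewise constant in $t$, with $p_0=0$. Put $D_i(t)=\langle\ell_i,L_t\eta_t\rangle$, so that $D_i(0)=0$ for $i<J$.

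We have $dL_t=\varphi L_t\,dU$ and $\varphi\ell_i=\lambda_{i+1}\ell_{i+1}+\lambda_i\ell_{i-1}$, with $\lambda_0=0$ and $0\le\lambda_i\le1$. Between jumps of $\eta$, therefore,

$$dD_i=(\lambda_{i+1}D_{i+1}+\lambda_iD_{i-1})\,dU . \tag{13}$$

For a polynomial $p$ of degree less than $J$, the bounds $L_t\ge1/5$ and $\|\ell_i\|_\infty^2=i+1/2$ give

$$\|p\|\le5\,\|\Pi_{J-1}(L_tp)\|,\qquad\|p\|_\infty\le J\|p\|. \tag{14}$$

Suppose that, at a time $\theta$, we have $|D_i|=e_i(\theta)$ for one or more indices $1\le i<J$. We then add to $\eta$ the polynomial of degree less than $J$ which resets these $D_i$ to zero and leaves the others among $D_0,\dots,D_{J-1}$ unchanged. By (14), this polynomial exists and is unique. Its supremum norm is at most $5J\sum e_i(\theta)$, the sum being over the reset indices. We call this number the *price* of the correction. It lies in $[5Je_1(0),\varepsilon]$.

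Let $A(t)$ be the sum of the prices up to $t$. We stop at

$$\zeta=\zeta_0\wedge\inf\{t:A(t)\ge\varepsilon\}.$$

The number of corrections is bounded. On $[0,\zeta]$ we have $A\le2\varepsilon$, $\|\eta_t\|_\infty\le3\varepsilon$, and $|D_i|\le e_i$ for $1\le i<J$.

**Step 2: the expected price.** The process $D_0$ has no jumps. Also $|D_1|\le e_1$, which for $J=1$ holds by assumption. From (13), $V\le1$ and $dV\le c_1^2dt$, we get

$$\mathbb E_QD_0^2(t\wedge\zeta)\le\min\Big(e_1^2(t),\ c_1^2\int_0^te_1^2\Big),\qquad t\le s. \tag{15}$$

Next, $\Pi_{J-1}(L_tp_t)=\sum_{i<J}D_i\ell_i-\Pi_{J-1}(L_t\eta_0)$. By (14),

$$\|p_t\|\le5\big(|D_0|+(\sqrt J+1)e_J\big),\qquad|D_J|\le e_J+3\|p_t\| .$$

Together with (15), this gives, for $1\le i<J$,

$$\mathbb E_Q\big[(\lambda_{i+1}D_{i+1}+\lambda_iD_{i-1})^2(t)\,\mathbf 1_{t\le\zeta}\big]\le CJe_{i+1}^2(t).$$

Apply the Itô formula to $D_i^2/e_i$. This process is nonnegative, starts at zero, and jumps by $-e_i(\theta)$ at each reset of $D_i$. As $1/e_i$ is nonincreasing, the expected sum of these $e_i(\theta)$ up to $t\wedge\zeta$ is at most $CJ\int_0^{t\wedge s}e_{i+1}^2/e_i$. Hence

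$$\mathbb E_QA(t\wedge\zeta)\le CJ^2\sum_{i=1}^{J-1}\int_0^{t\wedge s}\frac{e_{i+1}^2}{e_i}. \tag{16}$$

Under the last condition of the lemma, no correction occurs up to $t$, and the left side is zero.

**Step 3: the dropout times.** At time $\zeta$, after any correction due at that time, we replace $\eta$ permanently by the constant

$$\bar\eta=\langle L_\zeta,\eta_\zeta\rangle/\langle L_\zeta,1\rangle,\qquad|\bar\eta|\le\min\big(3\varepsilon,\,4|D_0(\zeta)|\big).$$

This last change has supremum norm at most $6\varepsilon$, which we take as its price. The total price up to $t$ is

$$\bar A(t)=A(t\wedge\zeta)+6\varepsilon\mathbf 1_{\zeta\le t}\le\min\big(8\varepsilon,\ 7A(t\wedge\zeta)+6\varepsilon\mathbf 1_{\zeta_0\le t}\big). \tag{17}$$

At every jump time $\theta$, including $\zeta$,

$$\|\Delta\eta_\theta\|_\infty\le\Delta\bar A(\theta),\qquad\langle L_\theta,\Delta\eta_\theta\rangle=0. \tag{18}$$

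Set

$$r^\pm_t(\varphi)=\big(1-\bar A(t)\pm\eta_t(\varphi)\big)/2.$$

This process is adapted to $X$, positive, right-continuous and nonincreasing. It equals $f^\pm(\varphi)$ near $t=0$. Let $\Upsilon$ be uniform on $(0,1)$, $\mathcal F_0$-measurable and independent of $(\phi,W)$. Define

$$\tau=\inf\{t:\ r_t^\pm(\phi)\le\Upsilon f^\pm(\phi)\}.$$

This is a dropout time, and $\mathbb P(\tau>t\mid\phi,X)=r_t^\pm(\phi)/f^\pm(\phi)$. Since $f^\pm-r_t^\pm\le\bar A(t)$,

$$P^\pm(\tau\le t)\le\int_{-1}^1\mathbb E_{P_\varphi}\bar A(t)\,d\varphi\le\min\big(16\varepsilon,\ 6\,\mathbb E_Q\bar A(t)\big).$$

With (16) and (17), this proves (11).

**Step 4: the two laws.** For bounded $F$, summing over the jump times,

$$\mathbb E^\pm\big[F(\tau,X^\tau)\mathbf 1_{\tau<\infty}\big]=\frac12\,\mathbb E_Q\sum_\theta F(\theta,X^\theta)\,\big\langle L_\theta,\ \Delta\bar A(\theta)\mp\Delta\eta_\theta\big\rangle .$$

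By (18), this does not depend on the sign. So $P^+$ and $P^-$ agree on $\{\tau<\infty\}$.

On $\{\tau=\infty\}$, they have densities $1-\bar A(\zeta)\pm\bar\eta$ with respect to $\frac12\int_{-1}^1P_\varphi\,d\varphi$, because $r_\infty^\pm$ does not depend on $\varphi$. These densities exceed $1/2$ and depend only on $X^\zeta$. Therefore

$$\mathcal H^2(P^+,P^-)\le C\,\mathbb E_Q\bar\eta^2\le C\,\mathbb E_QD_0^2(\zeta),$$

and (15) gives (12). □

We combine Lemma 2 with the two-point bound (Tsybakov, 2009, Chapter 2). If the values of a parameter under $P^+$ and $P^-$ are at distance $\Delta$ in a Hilbert space, then any estimator based on $N$ observations has maximal quadratic risk at least

$$\frac{\Delta^2}4\big(1-\sqrt N\,\mathcal H(P^+,P^-)\big). \tag{19}$$

This applies for every $T$, since $O$ is a function of $(\tau,X^\tau)$.

### 6.5. Proof of Theorem 2: lower bound

Fix $a\in(0,1/2)$. Choose $s\le1/e$ with $s^a\le1/2$ and $c_1^2s\le s^{2a}$, and put

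$$\zeta_0=s\wedge S_I\wedge\inf\{t>0:|U(t)|\ge t^a\}.$$

Apply the exponential inequality to $U^{S_I}$ on the intervals $[2^{-n-1}t,2^{-n}t]$, $n\ge0$, and use (8). We obtain $Q(\zeta_0\le t)\le C\exp(-ct^{2a-1})$ for $t<s$. Hence $\zeta_0>0$ and $Q(\zeta_0\le t)\le CG(t)$ on $(0,1]$. We can therefore fix $\varepsilon\le1/30$, independent of $N$ and as small as we wish, such that the second term of (11) is at most $G(t)/2$.

Define

$$\omega=\frac1{\sqrt N\log N},\qquad J=\lceil\log_2\log N\rceil+2,\qquad n=\begin{cases}\lceil\sqrt J\,\rceil,&\gamma=1,\\ \lceil k_N/(4a^2)\rceil,&\gamma>1.\end{cases}$$

Let $k=J+n$ and $\eta_0=2Rk^{-\beta}\ell_k$. Since $\beta>1/2$, for large $N$ we have $\|\eta_0\|_\infty\le\varepsilon$ and $f^\pm\in\mathcal S(\beta,R)$.

For $0<t\le\zeta_0$, the entire function $L_t$ is bounded by $e^{3/2}$ on the complex disc of radius $t^{-a}\ge2$. By the Cauchy estimates, it is within $9t^{an}$ of a polynomial of degree less than $n$ on $[-1,1]$. As $\eta_0$ is orthogonal to polynomials of degree less than $J+n$,

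$$\|\Pi_J(L_t\eta_0)\|\le9t^{an}\|\eta_0\|\le t^{an}. \tag{20}$$

We choose the thresholds

$$e_i(t)=\max\big(\omega,\ 2^{1-2^{J-i}}t^{an}\big),\qquad1\le i\le J .$$

The assumptions of Lemma 2 hold for large $N$, by (20) and because $J^2\max(\omega,s^{an})\to0$. Since $2^{J-1}\ge2\log N$, we also have $e_1\equiv\omega$ for large $N$. Thus (12) gives $N\mathcal H^2(P^+,P^-)\to0$.

It remains to check that the dropout times belong to $\mathcal D(\Lambda,\alpha,\gamma)$. No dropout occurs after $s$, so it suffices to consider $t\le s$.

If $t^{an}<\omega$, then (20) allows us to omit the first term of (11). Otherwise $e_{i+1}^2/e_i\le2t^{an}$ on $[0,t]$, so this term is at most $CJ^3t^{an}$. In that case $y=\log(1/t)$ satisfies $1\le y\le\log(1/\omega)/(an)$, and

$$\frac{t^{an}}{G(t)}=\frac1\Lambda\exp(-any+\alpha y^\gamma)\le\frac1\Lambda\exp\big(-any(1-\chi_N)\big),\qquad\chi_N=\frac{\alpha\log^{\gamma-1}(1/\omega)}{(an)^\gamma}.$$

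If $\gamma=1$, then $\chi_N\to0$. If $\gamma>1$, the identity $(k_N/2)^\gamma=\alpha(\tfrac12\log N)^{\gamma-1}$ shows that $\chi_N\to(2a)^\gamma<1$. In both cases, for large $N$, the first term of (11) is at most

$$CJ^3e^{-cn}G(t)\le G(t)/2 .$$

Both models therefore belong to the class. By (19) with $\Delta=2Rk^{-\beta}$, the minimax risk is at least $(1-o(1))R^2k^{-2\beta}$. For $\gamma=1$, we have $k\sim k_N$. For $\gamma>1$, we have $k\sim k_N/(4a^2)$, and we let $a\uparrow1/2$. □

### 6.6. Proof of Proposition 2

Here the constants may depend on $k$. Put $s=N^{-1/(2\alpha+2^k-1)}$. By Proposition 1 and (9), the estimator $\hat m_k^{(2)}$ with $\delta=s$ has risk at most $C(s^{2\alpha}+s^{1-2^k}/N)=2Cs^{2\alpha}$.

For the lower bound, apply Lemma 2 with $J=k$, $\varepsilon=c's^\alpha$ and

$$\eta_0=\varepsilon\,\ell_k/\|\ell_k\|_\infty,\qquad\zeta_0=s\wedge S_I\wedge\inf\{t:|U(t)|=1\},\qquad e_i\equiv5\varepsilon s^{2^{k-i}-1}.$$

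Its assumptions hold for large $N$, since $\|L_t\eta_0\|\le5\varepsilon$ and $s\to0$. We have $e_{i+1}^2/e_i=5\varepsilon/s$, and $Q(\zeta_0\le t)\le Ct$ for $t<s$. As $\alpha\le1$, (11) and (12) yield

$$P^\pm(\tau\le t)\le C\varepsilon\min(1,t/s)\le Cc't^\alpha,\qquad N\mathcal H^2\le CN\varepsilon^2s^{2^k-1}=Cc'^2 .$$

Choose $c'$ so small that $Cc'\le\Lambda$ and $Cc'^2\le1/4$. The two values of $m_k$ differ by $\int\varphi^k\eta_0(\varphi)d\varphi$, which is a fixed positive multiple of $\varepsilon$. We conclude by (19). □

### 6.7. Proof of Theorem 3

Let $S$ be the exit time of $X$ from $\mathbb B$.

**(i) implies (ii).** Put $\rho=\tau\wedge T\wedge S$ and $Y=X^S$. Consider functions $g(x,\varphi)$ which are bounded on $\overline{\mathbb B}\times\Theta$, together with each of their derivatives in $x$. Say that $g$ is *determined* if

$$\mathbb E\big[F(Y^t)\,g(Y(t),\phi)\,\mathbf 1_{\rho>t}\big]$$

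is the same in both models, for all $t>0$ and all bounded $F$. By (i), the function $1$ is determined.

For $v\in\mathbb R^d$, set $\nabla^b_vg=v\cdot(\nabla_xg+gb)$. Suppose that $g$ is determined, let $t$ be regular for $\rho$, and put

$$\Xi_\delta=F(Y^t)\,g(Y(t+\delta),\phi)\ v\cdot\big(Y(t+\delta)-Y(t)\big).$$

The quantity $\delta^{-1}\mathbb E(\Xi_\delta\mathbf 1_{\rho>t+\delta})$ is the same in both models. Let $\mathcal A$ be the generator of (5) given $\phi$. By (6) and the Itô formula, this quantity equals, up to $o(1)$,

$$\mathbb E\Big[F\,\mathbf 1_{\rho>t}\,\frac1\delta\int_t^{(t+\delta)\wedge S}\Big(\nabla_v^bg(Y(u),\phi)+v\cdot(Y(u)-Y(t))\,\mathcal Ag(Y(u),\phi)\Big)du\Big].$$

Its limit is $\mathbb E[F\,\nabla_v^bg(Y(t),\phi)\mathbf 1_{\rho>t}]$. Approaching an arbitrary $t$ from the right by regular points, we see that $\nabla^b_vg$ is determined.

Now iterate, take $F=1$ and let $t\downarrow0$. It follows that

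$$\int\nabla^b_{v_1}\cdots\nabla^b_{v_n}1\,(0,\varphi)\ (\mu-\mu')(d\varphi)=0\qquad\text{for all }n\text{ and all }v_1,\dots,v_n. \tag{21}$$

Let $\pi$ have successive steps $v_1,\dots,v_n$, and let $\pi_u$ have steps $u_1v_1,\dots,u_nv_n$. The set of $u\in\mathbb R^n$ for which $\pi_u$ lies in $\mathbb B$ is open and convex, and contains $0$ and $(1,\dots,1)$. By (H3), the function $u\mapsto\Phi_\mu(\pi_u)-\Phi_{\mu'}(\pi_u)$ is real analytic on this set.

Define

$$E_v^rg(x)=\exp\Big(\int_0^rv\cdot b(x+zv,\varphi)dz\Big)\,g(x+rv).$$

Then $\partial_rE_v^rg=E_v^r\nabla_v^bg$, and

$$\exp\Big(\int_{\pi_u}b\cdot dx\Big)=E^{u_1}_{v_1}\cdots E^{u_n}_{v_n}1\,(0).$$

By (21), all derivatives of $\Phi_\mu(\pi_u)-\Phi_{\mu'}(\pi_u)$ vanish at $u=0$. This function is therefore zero, which proves (ii).

**(ii) implies (i).** Let $q=(|b|^2+\operatorname{div}_xb)/2$ and $K\ge\sup_{\mathbb B\times\Theta}q$. In both models, let a subject drop out with hazard $K-q(X(t),\phi)$, and at time $S$ at the latest.

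Let $\mathbb E_w$ denote expectation for a standard Brownian motion $w$. By the Girsanov theorem, for bounded $F$,

$$\mathbb E\big[F(X^t)\mathbf 1_{\tau>t}\big]=e^{-Kt}\,\mathbb E_w\Big[F(w^t)\,\mathbf 1_{S>t}\int e^{\mathcal I(\varphi)}\mu(d\varphi)\Big], \tag{22}$$

where

$$\mathcal I(\varphi)=\int_0^tb(w,\varphi)\cdot dw+\frac12\int_0^t\operatorname{div}_xb(w,\varphi)\,du .$$

After modifying $b$ outside $\overline{\mathbb B}$, we may assume that $b$ and its first two derivatives are uniformly bounded. Let $w_n$ be the polygonal interpolation of $w$ at the times $it/n$, and let $\Delta_i$ be its increments. Put $\mathcal I_n(\varphi)=\int_{w_n}b(x,\varphi)\cdot dx$.

A Taylor expansion on each segment shows that $\mathcal I_n(\varphi)\to\mathcal I(\varphi)$ in probability, and that

$$\Big|\mathcal I_n(\varphi)-\sum_{i=0}^{n-1}b(w(it/n),\varphi)\cdot\Delta_i\Big|\le C\sum_{i=0}^{n-1}|\Delta_i|^2 .$$

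For any fixed order, the exponential moments of both sums are bounded uniformly in $\varphi$ and in large $n$. Hence $\mathbb E_we^{2\mathcal I_n(\varphi)}$ is uniformly bounded. By uniform integrability,

$$\int e^{\mathcal I_n}d\mu\to\int e^{\mathcal I}d\mu\quad\text{in }L^1,$$

and likewise for $\mu'$.

On $\{S>t\}$, the path $w_n$ lies in $\mathbb B$, so (ii) gives $\int e^{\mathcal I_n}d\mu=\int e^{\mathcal I_n}d\mu'$. Therefore (22) is the same for $\mu$ and $\mu'$, for all $t$ and $F$. By the $\pi$-system argument of Section 6.1, the laws of $(\tau,X^\tau)$ agree, and so do the laws of $O$. □
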